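# On a short proof of the eigenvalue phase transition for linear mixtures in Toeplitz Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jeannin, Bouchard, Vallet, Ginolhac and Giremus described the extreme eigenvalues of the sample covariance matrix of a Dirichlet mixture of $k$ endmembers in Gaussian noise. In their setting, the noise covariance is Toeplitz with a smooth positive spectral density, $k$ is fixed, and the dimension $p$ grows in proportion to the sample size $n$. We give a short proof of their theorem which assumes no result of random matrix theory. Its only non-elementary tools are the Gaussian comparison inequalities of Slepian and Gordon. Two assertions of the original statement fail without further hypotheses, and we prove them in corrected form: the left edge is the limit of the eigenvalue of index $\min(p,n)$, and the rate $n^{-1/2}$ for the outliers holds around a centering which depends on $n$. The original assertions follow whenever they are true.**

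***Index Terms*—spiked models, high-dimensional regime, Gaussian comparison, random matrix theory**

## I. Introduction

The number of endmembers in a hyperspectral image is often estimated by counting the large eigenvalues of the sample covariance matrix (SCM)

$$\hat{\mathbf R}_n=\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^\top$$

of $n$ pixels with $p$ spectral bands. For comparable $p$ and $n$, and for noise correlated across the bands, this practice is supported by [1, Th. 1]. That theorem determines which eigenvalues leave the noise spectrum and where they converge.

The proof indicated in [1] adapts the method of [2], which takes the limiting spectrum of the noise and the convergence of its extreme eigenvalues as hypotheses. For correlated noise, these are the results of [3], [4] and the long proof of [5]. One must then estimate several bilinear forms in the resolvent, follow the zeros of a $2k\times2k$ determinant, and treat repeated spikes and fluctuations separately. Another route compares the model with a spiked population model [6], whose analysis in [7] rests on exact separation [8]. Deterministic equivalents of the whole resolvent can also be used [9]. Unlike ours, these methods extend to non-Gaussian noise.

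The work closest to ours in strategy is that of Peng [10]. It treats finite rank perturbations of the identity covariance by Gaussian comparison, nets and approximate eigenvectors. Comparison bounds on extreme singular values are classical for white noise [11]. They have also been developed for the error of the SCM with a general covariance [12], [13], and for the edges of matrix-valued Gaussian sums [14].

In this paper, we shorten the proof by means of three observations.

1. A rotation of the samples makes the abundances Gaussian, up to an error of order $n^{-1/2}$. The rows then become independent in a suitable basis, so only the *trace* of a resolvent, at real points, has to be computed.
2. After Gaussian comparison, the Cauchy–Schwarz inequality and its reverse form give the exact edges for correlated noise. This replaces [5] and [8], and needs no net.
3. A deterministic inequality locates each outlier from a single value of the resolvent. It gives the limit and the rate together, whatever the multiplicities.

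Several ingredients are borrowed. Orthogonal invariance links the signal-plus-noise and spiked population models in [15], for white noise. Splitting off the spiked rows follows [16]. The leave-one-out identity is that of [3], and the link between edges and critical points is in [4]. The inertia argument is a form of the Birman–Schwinger principle. Our contribution is to combine these with the observations above into a complete proof.

Section II states the theorem and Section III proves it. Section IV uses white noise to show that the two corrections to [1] are necessary.

## II. Extreme eigenvalues of the SCM in the high-dimensional regime

The pixels are i.i.d. copies of

$$\mathbf y=\mathbf A\mathbf s+\mathbf v,$$

where $\mathbf A\in\mathbb R^{p\times k}$ is deterministic, $\mathbf s$ is Dirichlet with parameter $\boldsymbol\alpha\in(0,\infty)^k$, and $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$ is independent of $\mathbf s$. The matrix

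$$\mathbf\Xi=\mathbb E[\mathbf s\mathbf s^\top]=\frac{\mathrm{dg}(\boldsymbol\alpha)+\boldsymbol\alpha\boldsymbol\alpha^\top}{\|\boldsymbol\alpha\|_1(1+\|\boldsymbol\alpha\|_1)}$$

is positive definite. Eigenvalues are listed in decreasing order, and we set

$$\mathbf R=\mathbf A\mathbf\Xi\mathbf A^\top+\mathbf\Sigma,\qquad r_j=\lambda_j(\mathbf R),\qquad d=\min(p,n).$$

The two assumptions are those of [1].

***Assumption** 1:* $\mathbf\Sigma=(\rho_{i-j})_{i,j\le p}$ with $\sum_\ell\ell^2|\rho_\ell|<\infty$, and the range $[\mathsf s_-,\mathsf s_+]$ of $s(t)=\sum_\ell\rho_\ell e^{-\mathrm i2\pi\ell t}$ satisfies $\mathsf s_->0$.

***Assumption** 2:* As $n\to\infty$, $p/n\to c>0$, while $k$, $\boldsymbol\alpha$ and the function $s$ stay fixed. For $i\le k$, $r_i\to\gamma_i\in(\mathsf s_+,\infty)$.

Let $\nu$ be the law of $s(t)$ for $t$ uniform on $[0,1]$. For $w\notin[\mathsf s_-,\mathsf s_+]$, define

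$$\phi(w)=\phi_c(w)=w\left(1+c\int\frac{\lambda\,\mathrm d\nu(\lambda)}{w-\lambda}\right),\qquad\text{so that}\qquad \phi'(w)=1-c\int\frac{\lambda^2\,\mathrm d\nu(\lambda)}{(w-\lambda)^2}.$$

This is the function of [1, Eq. (7)]. On each side of $[\mathsf s_-,\mathsf s_+]$, the last integral is strictly monotone and vanishes at infinity. It diverges at $\mathsf s_\pm$ because $s$ is Lipschitz. Hence $\phi$ has exactly two real critical points: its maximizer $\mathsf w_-$ on $(-\infty,\mathsf s_-)$ and its minimizer $\mathsf w_+$ on $(\mathsf s_+,\infty)$.

Put $\mathsf x_\pm=\phi(\mathsf w_\pm)$. Since $\phi(0)=0$ and $\phi'(0)=1-c$, the point $\mathsf w_-$ has the sign of $1-c$. Moreover $\mathsf x_->0$ if $c\ne1$, and $\mathsf x_-=0$ if $c=1$.

***Theorem** 1: Let Assumptions 1 and 2 hold. Almost surely (a.s.), for $i=1,\dots,k$,*

$$\lambda_i(\hat{\mathbf R}_n)\to\begin{cases}\phi(\gamma_i)&\text{if }\gamma_i>\mathsf w_+,\\ \mathsf x_+&\text{if }\gamma_i\le\mathsf w_+,\end{cases}\tag{1}$$

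*and*

$$\lambda_{k+1}(\hat{\mathbf R}_n)\to\mathsf x_+,\qquad\lambda_d(\hat{\mathbf R}_n)\to\mathsf x_-.\tag{2}$$

*For each $i$ with $\gamma_i>\mathsf w_+$,*

$$\lambda_i(\hat{\mathbf R}_n)=\phi_{p/n}(r_i)+\mathcal O_{\mathbb P}(n^{-1/2}).\tag{3}$$

***Remark** 1:* The statement in [1] has $\lambda_p$ in place of $\lambda_d$, and $\phi(\gamma_i)$ in place of $\phi_{p/n}(r_i)$.

- If $c\le1$, then (2) gives $\lambda_p(\hat{\mathbf R}_n)\to\mathsf x_-$. For $c=1$, use $0\le\lambda_p\le\lambda_d$. If $c>1$, then $\lambda_p(\hat{\mathbf R}_n)=0<\mathsf x_-$ for large $n$.
- By (3), the expansion $\lambda_i(\hat{\mathbf R}_n)=\phi(\gamma_i)+\mathcal O_{\mathbb P}(n^{-1/2})$ holds if and only if $\phi_{p/n}(r_i)-\phi(\gamma_i)=\mathcal O(n^{-1/2})$. This is the case when $p/n-c$ and $r_i-\gamma_i$ are $\mathcal O(n^{-1/2})$.

Thus Theorem 1 contains each assertion of [1, Th. 1] in every case where that assertion is true.

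## III. Proof of Theorem 1

For random scalars or matrices of fixed size, write $\xi_n\approx\zeta_n$ if there are random variables $e_n$ with $\mathbb E[e_n^4]=\mathcal O(n^{-2})$ such that, a.s., $\|\xi_n-\zeta_n\|\le e_n$ for all large $n$. This relation is transitive and is preserved by Lipschitz maps. It implies that $\xi_n-\zeta_n$ is $\mathcal O_{\mathbb P}(n^{-1/2})$. It also implies that $\xi_n-\zeta_n\to0$ a.s., because $\sum_n e_n^4$ has finite mean.

The only concentration estimate we need is the fourth moment bound for sums of independent centered variables. In particular, diagonalizing a deterministic symmetric matrix $\mathbf B$ gives, for a standard Gaussian vector $\mathbf g$,

$$\mathbb E\,|\mathbf g^\top\mathbf B\mathbf g-\mathrm{tr}\,\mathbf B|^4\le C\|\mathbf B\|_F^4.\tag{4}$$

### A. Reduction to independent rows

Weyl's inequalities give $r_j\ge\lambda_j(\mathbf\Sigma)\ge\mathsf s_-$ for all $j$, and $r_j\le\lambda_{j-k}(\mathbf\Sigma)\le\mathsf s_+$ for $j>k$. We work with the following finite version of $\phi$, which is convex on $(r_{k+1},\infty)$:

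$$\psi_n(w)=w\Big(1+\frac1n\sum_{j>k}\frac{r_j}{w-r_j}\Big).$$

***Lemma** 1: Uniformly on compact subsets of $\mathbb R\setminus[\mathsf s_-,\mathsf s_+]$, $\psi_n=\phi_{p/n}+\mathcal O(n^{-1/2})$.*

*Proof:* By the interlacing above, $\sum_{j>k}(w-r_j)^{-1}=\mathrm{tr}(w\mathbf I-\mathbf\Sigma)^{-1}+\mathcal O(1)$. It therefore suffices to show that this trace equals $p\int(w-\lambda)^{-1}\mathrm d\nu(\lambda)+\mathcal O(\sqrt p)$.

We use the classical product identity for Toeplitz matrices. Let $\Pi$ be the projection of $L^2[0,1]$ onto $p$ consecutive Fourier modes, so that $\mathbf\Sigma=\Pi s\Pi$. The matrix $\mathbf T=\Pi(w-s)^{-1}\Pi$ has trace $p\int(w-\lambda)^{-1}\mathrm d\nu(\lambda)$, and

$$(w\mathbf I-\mathbf\Sigma)\mathbf T-\mathbf I=\Pi s(1-\Pi)(w-s)^{-1}\Pi.$$

Since $\|\Pi s(1-\Pi)\|_F^2\le\sum_\ell|\ell|\rho_\ell^2<\infty$, the matrix $\mathbf T-(w\mathbf I-\mathbf\Sigma)^{-1}$ has bounded Frobenius norm. Its trace is thus $\mathcal O(\sqrt p)$. ∎

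***Lemma** 2: Let $\mathbf D=\mathrm{dg}(r_1,\dots,r_p)$. On an enlarged probability space, there is a $p\times n$ matrix $\mathbf G$ with i.i.d. $\mathcal N(0,1/n)$ entries such that $\mathbf X=\mathbf D^{1/2}\mathbf G$ satisfies*

$$\max_{i\le d}\big|\lambda_i(\hat{\mathbf R}_n)^{1/2}-\lambda_i(\mathbf X^\top\mathbf X)^{1/2}\big|\approx0.$$

*Proof:* Write the data matrix as $\mathbf Y=\mathbf A\mathbf S+\mathbf V$. Take an independent $k\times n$ standard Gaussian matrix $\mathbf Z$, and set $\mathbf K=(\mathbf S\mathbf S^\top)^{1/2}(\mathbf Z\mathbf Z^\top)^{-1/2}$. The rows of $\mathbf S$ and of $\mathbf K\mathbf Z$ have the same Gram matrix. Hence Gram–Schmidt provides an orthogonal matrix $\mathbf O$, depending only on $(\mathbf S,\mathbf Z)$, with $\mathbf S\mathbf O=\mathbf K\mathbf Z$.

Given $(\mathbf S,\mathbf Z)$, the matrix $\mathbf V\mathbf O$ has the law of $\mathbf V$. So $\tilde{\mathbf Y}=\mathbf A\mathbf\Xi^{1/2}\mathbf Z+\mathbf V\mathbf O$ has i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$ columns. Let $\mathbf X$ be $n^{-1/2}\tilde{\mathbf Y}$ written in an orthonormal eigenbasis of $\mathbf R$.

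The fourth moment bound gives $\mathbf S\mathbf S^\top/n\approx\mathbf\Xi$ and $\mathbf Z\mathbf Z^\top/n\approx\mathbf I$. Matrix powers are smooth near positive definite matrices, so $\mathbf K\approx\mathbf\Xi^{1/2}$. Since $\|\mathbf A\|^2\le r_1/\lambda_k(\mathbf\Xi)$ is bounded,

$$n^{-1/2}\|\mathbf Y\mathbf O-\tilde{\mathbf Y}\|\le\|\mathbf A\|\,\|\mathbf K-\mathbf\Xi^{1/2}\|\,\|\mathbf Z\mathbf Z^\top/n\|^{1/2}\approx0.$$

The claim follows because singular values are 1-Lipschitz in operator norm. ∎

It now suffices to prove Theorem 1 for $\ell_i=\lambda_i(\mathbf X^\top\mathbf X)$. The rows $\mathbf x_j^\top$ of $\mathbf X$ are independent. Let $\mathbf X_1$ consist of the first $k$ rows, so that

$$\mathbf X^\top\mathbf X=\mathbf X_1^\top\mathbf X_1+\mathbf W,\qquad\mathbf W=\sum_{j>k}\mathbf x_j\mathbf x_j^\top.$$

### B. Outer bounds on the edges

We use the inequalities of Slepian [17] and Gordon [18] in the following standard form (see also [19]). Let a matrix $\mathbf G$ and vectors $\mathbf g,\mathbf h$ have independent $\mathcal N(0,1/n)$ entries. Let $\mathbf u,\mathbf v$ range over compact sets, and put $F=\|\mathbf v\|\,\mathbf g^\top\mathbf u+\|\mathbf u\|\,\mathbf h^\top\mathbf v$. Then, for every real $t$,

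$$\mathbb P\Big(\max_{\mathbf u,\mathbf v}\mathbf u^\top\mathbf G\mathbf v>t\Big)\le2\,\mathbb P\Big(\max_{\mathbf u,\mathbf v}F>t\Big),\tag{5}$$

$$\mathbb P\Big(\min_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf G\mathbf v<t\Big)\le2\,\mathbb P\Big(\min_{\mathbf u}\max_{\mathbf v}F<t\Big).\tag{6}$$

By symmetry, (6) also holds with $\min_{\mathbf v}\max_{\mathbf u}$.

To obtain this form, compare $F$ with $\mathbf u^\top\mathbf G\mathbf v+g_0\|\mathbf u\|\|\mathbf v\|$, where $g_0\sim\mathcal N(0,1/n)$ is independent, and condition on the sign of $g_0$. The covariance of the second process exceeds that of $F$ by $n^{-1}(\|\mathbf u\|\|\mathbf u'\|-\mathbf u^\top\mathbf u')(\|\mathbf v\|\|\mathbf v'\|-\mathbf v^\top\mathbf v')$, which is nonnegative and vanishes when $\mathbf u=\mathbf u'$.

***Lemma** 3: A.s., $\limsup\lambda_1(\mathbf W)\le\mathsf x_+$ and $\liminf\ell_d\ge\mathsf x_-$.*

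*Proof:* For the first claim, delete the first $k$ rows of $\mathbf X$, reduce $\mathbf D$ accordingly, and take $w=\mathsf w_+$. For the second, keep all rows and take $w=\mathsf w_-$. In both cases $\mathbf D-w\mathbf I$ is definite. For a unit vector $\mathbf u$, set

$$a=\|\mathbf h\|,\qquad b=\big\||\mathbf D-w\mathbf I|^{-1/2}\mathbf D^{1/2}\mathbf g\big\|,\qquad\xi=\|\mathbf D^{1/2}\mathbf u\|,\qquad\zeta=\big\||\mathbf D-w\mathbf I|^{1/2}\mathbf u\big\|.$$

Applied to $\mathbf D^{1/2}\mathbf u$ and a unit vector $\mathbf v$, (5) and (6) compare $\mathbf u^\top\mathbf X\mathbf v$ with

$$F=\mathbf g^\top\mathbf D^{1/2}\mathbf u+\xi\,\mathbf h^\top\mathbf v.$$

By Cauchy–Schwarz, $|\mathbf g^\top\mathbf D^{1/2}\mathbf u|\le b\zeta$, and $\mathbf g^\top\mathbf D^{1/2}\mathbf u=b\zeta$ for some unit vector $\mathbf u=\mathbf u_0$.

*Right edge.* Here $\xi^2+\zeta^2=\mathsf w_+$, so

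$$F\le a\xi+b\zeta\le\sqrt{T_+},\qquad T_+=\mathsf w_+(a^2+b^2).$$

By (5), $\mathbb P(\lambda_1(\mathbf W)>t)\le2\,\mathbb P(T_+>t)$ for $t>0$.

*Left edge.* We may assume $c\ne1$, since otherwise $\mathsf x_-=0$. Now $\xi^2-\zeta^2=\mathsf w_-$, so

$$(a\xi-b\zeta)^2=T_-+(a\zeta-b\xi)^2\ge T_-,\qquad T_-=\mathsf w_-(a^2-b^2).$$

Suppose $T_->0$. Then $a-b$ and $\xi-\zeta$ have the sign of $\mathsf w_-$, which is that of $1-c$. Hence so does $a\xi-b\zeta$. For large $n$ there are two cases.

- If $c<1$, then $\sqrt{\ell_d}=\min_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf X\mathbf v$. For every $\mathbf u$, we have $\max_{\mathbf v}F\ge a\xi-b\zeta\ge\sqrt{T_-}$.
- If $c>1$, then $\sqrt{\ell_d}=\min_{\mathbf v}\max_{\mathbf u}\mathbf u^\top\mathbf X\mathbf v$. For every $\mathbf v$, the choice $\mathbf u=\mathbf u_0$ gives $F\ge b\zeta-a\xi\ge\sqrt{T_-}$.

By (6), $\mathbb P(\ell_d<t)\le2\,\mathbb P(T_-<t)$ for $t>0$.

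Finally, $\mathbb E[T_\pm]=\psi_n(\mathsf w_\pm)+\mathcal O(1/n)\to\mathsf x_\pm$ by Lemma 1. By (4), $\mathbb P(|T_\pm-\mathsf x_\pm|>\varepsilon)=\mathcal O(n^{-2})$ for each $\varepsilon>0$. The Borel–Cantelli lemma concludes. ∎

### C. The resolvent at real points

For real $z>\lambda_1(\mathbf W)$, let $\mathbf Q(z)=(z\mathbf I-\mathbf W)^{-1}$ and $m(z)=n^{-1}\mathrm{tr}\,\mathbf Q(z)$. The function $m$ is strictly decreasing, and $m(z)\ge1/z$.

***Lemma** 4: If $w_n\to w>\mathsf w_+$ is a deterministic sequence, then $m(\psi_n(w_n))\approx1/w_n$.*

*Proof:* We first derive an equation for $m$. Let $z=z_n$ be any deterministic sequence with a finite limit larger than $\mathsf x_+$. By Lemma 3, there is a constant $\varepsilon>0$ such that, a.s., $z-\lambda_1(\mathbf W)\ge\varepsilon$ for large $n$. We consider such $n$.

For $j>k$, put

$$\mathbf W_j=\mathbf W-\mathbf x_j\mathbf x_j^\top,\qquad\mathbf Q_j=(z\mathbf I-\mathbf W_j)^{-1},\qquad q_j=\mathbf x_j^\top\mathbf Q_j\mathbf x_j.$$

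The Sherman–Morrison formula and $\|\mathbf x_j\|^2\le\lambda_1(\mathbf W)$ give

$$0\le\frac{q_j}{1-q_j}=\mathbf x_j^\top\mathbf Q\mathbf x_j\le\frac z\varepsilon.\tag{7}$$

Hence $q_j\le1-2\delta$ for a constant $\delta>0$.

Next, $\mathbf 0\preceq\mathbf Q-\mathbf Q_j\preceq\mathbf Q$, and this difference has rank at most one, so its trace is at most $1/\varepsilon$. Therefore

$$|q_j-r_jm|\le e_j:=\Big|q_j-\frac{r_j}n\mathrm{tr}\,\mathbf Q_j\Big|\,\mathbf 1_{\{z-\lambda_1(\mathbf W_j)\ge\varepsilon\}}+\frac{r_j}{n\varepsilon}.$$

Conditioning on $\mathbf W_j$ in (4) shows that $\mathbb E[e_j^4]=\mathcal O(n^{-2})$ uniformly in $j$. In particular $e_{k+1}\to0$ a.s., so eventually $r_jm\le r_{k+1}m\le1-\delta$ for all $j>k$. Also $n^{-1}\sum_je_j\approx0$, by Minkowski's inequality.

Now take the trace of $z\mathbf Q=\mathbf I+\mathbf W\mathbf Q$ and use (7). Since $t\mapsto t/(1-t)$ is Lipschitz on $[0,1-\delta]$,

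$$zm=1+\frac1n\sum_{j>k}\frac{q_j}{1-q_j}\approx1+\frac1n\sum_{j>k}\frac{r_jm}{1-r_jm}.$$

Multiplying by $\omega(z):=1/m(z)$, which lies in $(r_{k+1},z]$, we obtain

$$\psi_n(\omega(z))\approx z.\tag{8}$$

It remains to invert (8) at $z=\psi_n(w_n)\to\phi(w)$. Fix $z'\in(\mathsf x_+,\phi(w))$. For large $n$ we have $0<\omega(z)-\omega(z')\le z$. Convexity and (8), used at both $z$ and $z'$, give a.s.

$$\psi_n'(\omega(z))\ge\frac{\psi_n(\omega(z))-\psi_n(\omega(z'))}{\omega(z)-\omega(z')}\ge\frac{\phi(w)-z'}{\phi(w)}-o(1).$$

In the same way, the chord from $\mathsf w_+$ to $w_n$ gives

$$\psi_n'(w_n)\ge\frac{\phi(w)-\mathsf x_+}{w-\mathsf w_+}-o(1).$$

The increasing function $\psi_n'$ thus eventually exceeds a positive constant between $\omega(z)$ and $w_n$. Since $\psi_n(\omega(z))\approx\psi_n(w_n)$, we get $\omega(z)\approx w_n$. Both exceed $\mathsf s_-$, so we may take inverses. ∎

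### D. The edges are reached

The next lemma also follows from the classical description of the limiting spectrum [3], [4]. We derive it from Lemma 4 instead.

***Lemma** 5: A.s., $\ell_{k+1}\to\mathsf x_+$ and $\ell_d\to\mathsf x_-$.*

*Proof:* Fix an outcome for which Lemma 3 holds and $m(\psi_n(w))\to1/w$ for all rational $w>\mathsf w_+$. The empirical eigenvalue distributions of $\mathbf W$ are then tight. By interlacing, those of $\mathbf X^\top\mathbf X$ have the same limits along subsequences. Let $\mu$ be any such limit. It is supported in $[0,\mathsf x_+]$, and $M(z)=\int(z-\lambda)^{-1}\mathrm d\mu(\lambda)$ satisfies

$$w\,M(\phi(w))=1\tag{9}$$

for rational $w>\mathsf w_+$.

The left side of (9) is analytic on the open set $\Omega=\{w\in\mathbb C\setminus[\mathsf s_-,\mathsf s_+]:\phi(w)\notin\mathrm{supp}\,\mu\}$, which contains all $w$ of large modulus. So (9) holds on the unbounded component of $\Omega$. This component contains the half-lines $\{\mathsf w_\pm+\mathrm iy:y>0\}$, because

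$$\mathrm{Im}\,\phi(\mathsf w_\pm+\mathrm iy)=y\left(1-c\int\frac{\lambda^2\,\mathrm d\nu(\lambda)}{(\mathsf w_\pm-\lambda)^2+y^2}\right)>y\,\phi'(\mathsf w_\pm)=0.$$

If $\mathsf x_\pm\notin\mathrm{supp}\,\mu$, the component also contains $\mathsf w_\pm$. Differentiating (9) at this critical point gives $M(\mathsf x_\pm)=0$, which contradicts (9). Hence both $\mathsf x_+$ and $\mathsf x_-$ belong to the support of every limit $\mu$.

If $\ell_{k+1}\le\mathsf x_+-\varepsilon$ along a subsequence, some $\mu$ has no mass near $\mathsf x_+$. If $\ell_d\ge\mathsf x_-+\varepsilon$ along a subsequence, some $\mu$ coincides with $(1-c)^+\delta_0$ below $\mathsf x_-+\varepsilon$. It then has no mass near $\mathsf x_-$, since $\mathsf x_->0$ when $c<1$. Both cases are impossible, so $\liminf\ell_{k+1}\ge\mathsf x_+$ and $\limsup\ell_d\le\mathsf x_-$.

Lemma 3 and the interlacing inequality $\ell_{k+1}\le\lambda_1(\mathbf W)$ give the opposite bounds. ∎

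### E. The $k$ largest eigenvalues

Fix $i\le k$. For $z>\lambda_1(\mathbf W)$, let $\theta=\lambda_i(\mathbf X_1\mathbf Q(z)\mathbf X_1^\top)$. We claim that

$$\ell_i\ \text{ lies between }\ z\ \text{ and }\ \theta z.\tag{10}$$

Indeed, $\theta$ is also the $i$-th eigenvalue of $\mathbf Q^{1/2}\mathbf X_1^\top\mathbf X_1\mathbf Q^{1/2}$. By Sylvester's law of inertia, the $i$-th eigenvalue of the bracketed matrix in

$$\mathbf X^\top\mathbf X-z\mathbf I=\big[\mathbf X_1^\top\mathbf X_1-\theta(z\mathbf I-\mathbf W)\big]+(\theta-1)(z\mathbf I-\mathbf W)$$

is zero. Since $\mathbf 0\preceq z\mathbf I-\mathbf W\preceq z\mathbf I$, Weyl's inequality places $\ell_i-z$ between $0$ and $(\theta-1)z$. This proves (10).

Now take $z=\psi_n(w_n)$ with deterministic $w_n\to w>\mathsf w_+$. By Lemma 3, $\|\mathbf Q(z)\|$ is a.s. eventually bounded by a constant. Since $\mathbf X_1$ is independent of $\mathbf W$, we can apply (4) to each entry of $\mathbf X_1\mathbf Q\mathbf X_1^\top$ conditionally on $\mathbf W$. Together with Lemma 4, this gives

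$$\mathbf X_1\mathbf Q\mathbf X_1^\top\approx m(z)\,\mathrm{dg}(r_1,\dots,r_k),\qquad\text{hence}\qquad\theta\approx r_i/w_n.$$

*Case $\gamma_i>\mathsf w_+$.* Choose $w_n=r_i$. Then $\theta\approx1$, so (10) and Lemma 1 give

$$\ell_i\approx\psi_n(r_i)\approx\phi_{p/n}(r_i)\to\phi(\gamma_i).$$

This yields both the limit and the rate.

*Case $\gamma_i\le\mathsf w_+$.* Choose $w_n=w$ for a rational $w>\mathsf w_+$. Then $\theta\to\gamma_i/w<1$ a.s., so (10) gives $\limsup\ell_i\le\phi(w)$. Letting $w\downarrow\mathsf w_+$ and using $\ell_i\ge\ell_{k+1}\to\mathsf x_+$, we obtain $\ell_i\to\mathsf x_+$ a.s.

With Lemma 5, this proves (1)–(3) for the $\ell_i$. Lemma 2 transfers them to $\hat{\mathbf R}_n$. ∎

***Remark** 2:* The Dirichlet law enters only through $\mathbf S\mathbf S^\top/n\approx\mathbf\Xi\succ\mathbf 0$. The proof therefore applies to any fixed bounded law of the abundances with a positive definite second moment matrix.

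## IV. The special case of white noise

For $\mathbf\Sigma=\mathbf I$, we have

$$\phi(w)=w+\frac{cw}{w-1},\qquad\mathsf w_\pm=1\pm\sqrt c,\qquad\mathsf x_\pm=(1\pm\sqrt c)^2.$$

Let $\mathbf A=(2+n^{-1/4})^{1/2}\,\mathbf U\mathbf\Xi^{-1/2}$, where $\mathbf U$ has $k$ orthonormal columns. Then $r_i=3+n^{-1/4}$ and $\gamma_i=3$ for $i\le k$. Assumptions 1 and 2 hold in both examples below.

If $p=4n$, then $\mathsf x_-=1$, whereas $\lambda_p(\hat{\mathbf R}_n)=0$. So the index $d$ in (2) cannot be replaced by $p$.

If $p=n$, then $\gamma_i>\mathsf w_+=2$ and $\phi'(3)=3/4$. By (3),

$$\lambda_i(\hat{\mathbf R}_n)=\phi(\gamma_i)+\tfrac34\,n^{-1/4}+\mathcal O_{\mathbb P}(n^{-1/2}).$$

So the centering in (3) cannot be replaced by $\phi(\gamma_i)$ under Assumptions 1 and 2 alone.

## References

[1] H. Jeannin, F. Bouchard, P. Vallet, G. Ginolhac, and A. Giremus, "On the endmembers detection for hyperspectral imaging in the high-dimensional regime," 2025.

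[2] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, pp. 120–135, 2012.

[3] J. W. Silverstein and Z. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 175–192, 1995.

[4] J. W. Silverstein and S. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 295–309, 1995.

[5] Z. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 26, pp. 316–345, 1998.

[6] X. Liu, Y. Liu, G. Pan, L. Zhang, and Z. Zhang, "Asymptotic limits of spiked eigenvalues and eigenvectors of signal-plus-noise matrices with weak signals and heteroskedastic noise," preprint, 2023.

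[7] Z. Bai and J. Yao, "On sample eigenvalues in a generalized spiked population model," *J. Multivariate Anal.*, vol. 106, pp. 167–177, 2012.

[8] Z. Bai and J. W. Silverstein, "Exact separation of eigenvalues of large dimensional sample covariance matrices," *Ann. Probab.*, vol. 27, pp. 1536–1555, 1999.

[9] Z. Wang, D. Wu, and Z. Fan, "Nonlinear spiked covariance matrices and signal propagation in deep neural networks," arXiv:2402.10127, 2024.

[10] M. Peng, "Eigenvalues of deformed random matrices," arXiv:1205.0572, 2012.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, pp. 317–366.

[12] Q. Han, "Exact spectral norm error of sample covariance," arXiv:2207.13594, 2022.

[13] M. Stojnic, "Precise sample covariance spectral norm error – an RDT view," arXiv:2607.14460, 2026.

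[14] B. Collins and Y. Yamagishi, "A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums," arXiv:2606.21137, 2026.

[15] A. Shabalin and A. Nobel, "Reconstruction of a low-rank matrix in the presence of Gaussian noise," *J. Multivariate Anal.*, vol. 118, pp. 67–76, 2013.

[16] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, pp. 1617–1642, 2007.

[17] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[18] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, pp. 265–289, 1985.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. Conf. on Learning Theory*, 2015, pp. 1683–1709.
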